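\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption A}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Inexact restoration without bounded deterioration for stochastic nonsmooth convex optimization: convergence, complexity and the sharp moment condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Inexact Restoration method IR-NS of Kreji\'c, Krklec Jerinki\'c and Ostoji\'c for minimizing a nonsmooth convex expectation. Its known analysis requires bounded deterioration in the restoration phase and gives an optimal accumulation point. We remove this requirement and prove that the whole sequence of objective values converges to the minimum a.s. The step sizes only need a divergent sum, and no growth rate of the sample size is assumed. Besides a growth condition on the integrand, which keeps the iterates bounded, the proof uses a moment of order $L\log L\log\log\log L$, and no weaker moment suffices. With finite variance and step sizes bounded away from zero, the iteration complexity improves from $\varepsilon^{-2}$ to $\varepsilon^{-1}\log(1/\varepsilon)$. We also show that, for the usual sample size rule and nondegenerate problems, bounded deterioration fails a.s.
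\end{abstract}

\section{Introduction}

Consider the unconstrained problem
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x)=E[F(x,\xi)],
\end{equation}
where $\xi$ is a random vector and $F$ is bounded from below and convex in $x$, but not necessarily differentiable. Given an i.i.d. sequence $\xi_1,\xi_2,\ldots$, the expectation is replaced by the Sample Average Approximation (SAA)
\begin{equation}\label{saa}
f_N(x)=\frac1N\sum_{i=1}^N F(x,\xi_i).
\end{equation}
An iterative method then has to select a sample size, a direction and a step size in each iteration.

Inexact Restoration (IR) \cite{MP,FF} makes the first choice by viewing inaccuracy as infeasibility, measured by a function $h(N)$ that decreases to zero \cite{KM,BKM}. A restoration phase enlarges the sample size $N_k$ to $\tilde N_{k+1}$. An optimization phase updates the iterate $x_k$ and may shrink the sample again. A merit function with a penalty parameter $\theta_k$ links the two phases. The usual analysis keeps $\theta_k$ away from zero through the bounded deterioration condition
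\begin{equation}\label{bd}
f_{\tilde N_{k+1}}(x_k)-f_{N_k}(x_k)\le\beta h(N_k)\quad\text{for some $\beta>0$ and all }k.
\end{equation}

Kreji\'c, Krklec Jerinki\'c and Ostoji\'c \cite{KKO} introduced the algorithm IR-NS for \eqref{prob} and studied it under \eqref{bd}. Their Theorem 3.1 states that, if the step sizes $\alpha_k$ are bounded away from zero, then a.s. some accumulation point is a solution. Their Theorem 3.2 extends this to limits of subsequences with bounded gaps, and they remark that stronger statements appear to need an assumption on the growth of $N_k$. Their Theorem 3.3 allows $\sum_k\alpha_k=\infty$ if the SAA errors are summable. Their Theorem 3.4 gives complexity $\mathcal O(\varepsilon^{-2})$ when the errors are summable and the steps are bounded away from zero.

Condition \eqref{bd} is a recognized obstacle for random evaluations. Morini and Rebegoldi \cite{MR} point out that it can hardly be verified in that setting. Their IR trust-region method for smooth problems instead rejects iterations in which the penalty parameter would fall below a fixed threshold. The finite sum method of \cite{BKMR} obtains a lower bound on $\theta_k$ from uniform bounds on the sampled functions.

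Outside IR, the spectral subgradient methods of \cite{SPS,ANSPS} treat constrained nonsmooth convex problems. The iterates in \cite{ANSPS} converge, with scalar scaling and steps of order $1/k$, provided that a weighted series of SAA errors is finite. Atenas, Jofr\'e, P\'erez-Aros and Torregrosa-Bel\'en \cite{AJPT} prove stationarity of the accumulation points of bounded trajectories without any growth rate for the sample. They require nondecreasing sample sizes, square integrable Lipschitz moduli and upper-$C^2$ integrands. The last property allows nonconvexity, but excludes convex functions with kinks.

In this paper we let $\theta_k$ tend to zero. The main observation is that every substantial decrease of $\theta_k$ contracts, by a fixed factor, a bound on all later values of $h(N_k)$. Therefore the SAA errors have to be summed only along a geometric sequence of sample sizes, however slowly or irregularly $N_k$ grows. This leads to the following results.
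\begin{itemize}
\item Theorem \ref{main} gives $f(x_k)\to\min f$ a.s. whenever $\sum_k\alpha_k=\infty$. Condition \eqref{bd} and the summability of the errors are replaced by conditions on $F$ and $h$ alone. The same conclusion holds under \eqref{bd} without these conditions, so Theorems 3.1--3.3 of \cite{KKO} are special cases.
\item Theorem \ref{complexity} gives complexity $\mathcal O(\varepsilon^{-1})$ under the hypotheses of \cite[Theorem 3.4]{KKO}. Without \eqref{bd} and summability, it gives $\mathcal O(\varepsilon^{-1}\log(1/\varepsilon))$ for $h(N)=1/N$ and finite variance. Theorem \ref{last} treats the last iterate, and Corollary \ref{cor} gives a version with no hypothesis on the generated sequence.
\item Theorem \ref{fails} shows that \eqref{bd} fails a.s. on a broad class of problems for the sample size rule implemented in \cite{KKO}. Theorem \ref{sharp} shows that our moment condition is the weakest possible.
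\end{itemize}

Section 2 states the algorithm and its deterministic properties. Convergence and complexity are proved in Section 3. Section 4 contains the two negative results, and Section 5 concludes.

\section{The algorithm}

The problem is subject to the following assumption throughout.

\begin{assumption}\label{A1}
The function $F$ is convex in $x$, measurable in $\xi$ and bounded from below by a constant. The function $f$ is finite and has bounded level sets.
\end{assumption}

Adding a constant to $F$ does not affect the algorithm, so we normalize $F\ge1$. Let $h:\mathbb N\to(0,\infty)$ be nonincreasing with $h(N)\to0$, and let
\[
\Phi(x,N,\theta)=\theta f_N(x)+(1-\theta)h(N).
\]
We abbreviate $h_k=h(N_k)$, $\tilde h_k=h(\tilde N_{k+1})$ and
\[
v_k=f_{N_k}(x_k),\qquad d_k=f_{\tilde N_{k+1}}(x_k)-v_k,\qquad D_k=f_{\tilde N_{k+1}}(x_k)-v_{k+1}.
\]
Thus $v_{k+1}=v_k+d_k-D_k$. The method is that of \cite{KKO}, with the test \eqref{bd} deleted from Step S1.

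\medskip
\noindent{\bf Algorithm 1}: \texttt{IR-NS}
\begin{itemize}
\item[\bf S0] Take $x_0\in\R^n$, $N_0\in\mathbb N$, $\theta_0,r\in(0,1)$, $\gamma,\bar\gamma>0$ and $k=0$.
\item[\bf S1] Select $\tilde N_{k+1}\ge N_k$ with $\tilde h_k\le rh_k$.
\item[\bf S2] Keep $\theta_{k+1}=\theta_k$ if $\theta=\theta_k$ satisfies
\begin{equation}\label{S2}
\Phi(x_k,\tilde N_{k+1},\theta)-\Phi(x_k,N_k,\theta)\le\tfrac{1-r}2(\tilde h_k-h_k).
\end{equation}
Otherwise put $\theta_{k+1}=\dfrac{(1+r)(h_k-\tilde h_k)}{2(d_k+h_k-\tilde h_k)}$.
\item[\bf S3] Select $N_{k+1}\le\tilde N_{k+1}$, $p_k\in\R^n$ and $\alpha_k\in(0,1]$ so that $x_{k+1}=x_k+\alpha_kp_k$ satisfies
\begin{gather}
D_k\ge\gamma\alpha_k\|p_k\|^2,\qquad h_{k+1}\le\tilde h_k+\bar\gamma\alpha_k^2\|p_k\|^2,\label{S3a}\\
\Phi(x_{k+1},N_{k+1},\theta_{k+1})-\Phi(x_k,N_k,\theta_{k+1})\le\tfrac{1-r}2(\tilde h_k-h_k).\label{S3b}
\end{gather}
\item[\bf S4] Increase $k$ by one and return to S1.
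\end{itemize}

A \emph{run} is any infinite sequence of choices allowed by these rules. The directions in \cite{KKO}, modeled on the nonsmooth BFGS method of \cite{YVGS}, satisfy
\begin{equation}\label{dir}
p_k=-B_k\bar g_k,\quad \bar g_k\in\partial f_{N_{k+1}}(x_k),\quad
\sup_{g\in\partial f_{N_{k+1}}(x_k)}g^Tp_k\le-\frac m2\|\bar g_k\|^2,
\end{equation}
where $mI\preceq B_k\preceq MI$ and $0<m\le M$ are fixed. We need less.

\begin{assumption}\label{A2}
There is a constant $c_1$ such that, for each $k$, some $\bar g_k\in\R^n$ and $e_k\ge0$ satisfy
\begin{gather*}
f_{N_{k+1}}(y)\ge f_{N_{k+1}}(x_k)+\bar g_k^T(y-x_k)-e_k\quad\text{for all }y,\\
\alpha_k(\|\bar g_k\|^2+e_k)\le c_1(D_k+h_k).
\end{gather*}
\end{assumption}

By \eqref{S3a}, the directions \eqref{dir} satisfy A\ref{A2} with $e_k=0$ and $c_1=1/(\gamma m^2)$. We first record the effect of Step S2. Put $\rho_k=(1-\theta_k)/\theta_k$ and $c_0=2/(1-r)$.

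\begin{lemma}\label{pen}
The sequence $\rho_k$ is positive and nondecreasing, and $d_k\le\rho_{k+1}h_k$. If $\rho_{k+1}>\rho_k$, then $\rho_{k+1}h_k\le c_0(h_k+d_k^+)$. Moreover, \eqref{S3b} holds whenever $D_k\ge\rho_{k+1}(h_{k+1}-\tilde h_k)$.
\end{lemma}

\begin{proof}
Inequality \eqref{S2} is equivalent to $\theta(d_k+h_k-\tilde h_k)\le\frac{1+r}2(h_k-\tilde h_k)$. If it fails for $\theta_k$, then $0<\theta_{k+1}<\theta_k$ and it holds with equality for $\theta_{k+1}$. So it always holds for $\theta_{k+1}$, which gives $d_k\le\rho_{k+1}(h_k-\tilde h_k)$. In the case of equality,
\[
\rho_{k+1}\le\frac1{\theta_{k+1}}=\frac2{1+r}\Big(1+\frac{d_k}{h_k-\tilde h_k}\Big)\le c_0\Big(1+\frac{d_k^+}{h_k}\Big).
\]
Finally, the left side of \eqref{S3b} equals the left side of \eqref{S2} at $\theta_{k+1}$ plus $\theta_{k+1}[\rho_{k+1}(h_{k+1}-\tilde h_k)-D_k]$.
\end{proof}

Assumption A\ref{A2} can always be met with a unit step. The construction is the aggregate subgradient technique of Kiwiel \cite{Kiwiel}, whose short proof we include.

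\begin{lemma}\label{bundle}
Let A\ref{A1} hold, let $\gamma\le1/(4M)$ and let $B$ be symmetric with $mI\preceq B\preceq MI$. Finitely many evaluations of $f_{\tilde N_{k+1}}$ and of single subgradients suffice to complete Step S3 with $N_{k+1}=\tilde N_{k+1}$, $\alpha_k=1$ and $p_k\in\{0,-B\bar g_k\}$, so that A\ref{A2} holds with $c_1=2\max\{1,2/m\}$.
\end{lemma}

\begin{proof}
Put $\phi=f_{\tilde N_{k+1}}$. The pairs $(g,e)$ such that $\phi(y)\ge\phi(x_k)+g^T(y-x_k)-e$ for all $y$ form a convex set, on which $e\ge0$. Let $w=\frac12g^TBg+e$ and $p=-Bg$. Start with $g\in\partial\phi(x_k)$ and $e=0$, and repeat the following.

If $w\le h_k$, stop with $p_k=0$. Otherwise, if $\phi(x_k+p)\le\phi(x_k)-w/2$, stop with $p_k=p$. If both tests fail, take
\[
g'\in\partial\phi(x_k+p),\qquad e'=\phi(x_k)-\phi(x_k+p)+p^Tg',
\]
and replace $(g,e)$ by a minimizer of $w$ on the segment joining it to $(g',e')$.

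The derivative of $w$ along this segment at $(g,e)$ is
\[
\phi(x_k)-\phi(x_k+p)-g^TBg-e<-w/2<-h_k/2 .
\]
Since $w$ does not increase, $g$, $p$ and $g'$ stay bounded, and so does the second derivative. Each repetition therefore reduces $w$ by a fixed positive amount, and the procedure stops. At that point $D_k\ge\|p_k\|^2/(4M)$, because $\|p\|^2\le2Mw$. Hence \eqref{S3a} holds, and \eqref{S3b} follows from Lemma \ref{pen}. Also $w\le\max\{h_k,2D_k\}$, which gives A\ref{A2} with $(\bar g_k,e_k)=(g,e)$.
\end{proof}

The next lemma takes the place of the lower bound on $\theta_k$. Define
\begin{gather*}
\eta=\frac{(1-r)^2}{10},\qquad\mu_k=(1-\eta)\rho_k,\qquad U_k=v_k+\mu_kh_k,\qquad V_k=\min\{U_k,2v_k\},\\
\Delta_k=\eta\mu_{k+1}h_k+\eta\max\{D_k,\mu_{k+1}h_{k+1}\},\qquad J_k=\big((1-\eta)\mu_{k+1}-\mu_k\big)^+h_k .
\end{gather*}
Note that $1\le v_k\le V_k$. Call iteration $k$ \emph{critical} if $J_k>0$ or $\mu_kh_k>v_k$. Let $\K$ be the set of critical iterations, and let $i(k)$ be the number of its elements smaller than $k$.

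\begin{lemma}\label{key}
Let A\ref{A1} hold. In every run $\sum_kh_k\le U_0/(2\eta\mu_0)$, so that $N_k\to\infty$, and
\begin{gather}
h_k\le(U_0/\mu_0)(1-\eta)^{i(k)},\label{geo}\\
U_{k+1}\le U_k-\Delta_k+J_k,\label{U}\\
\max\{J_k,\,V_{k+1}-V_k\}\le c_0(h_k+d_k^+)\,\ind\{k\in\K\}.\label{V}
\end{gather}
\end{lemma}

\begin{proof}
Let $W=v_{k+1}+\rho_{k+1}h_{k+1}$. Dividing \eqref{S3b} by $\theta_{k+1}$ gives
\[
W\le v_k+(1-5\eta)\rho_{k+1}h_k,
\]
and Lemma \ref{pen} gives $v_{k+1}\le v_k+\rho_{k+1}h_k-D_k$. Insert these bounds in the two identities
\[
U_{k+1}=(1-\eta)W+\eta v_{k+1}=W-\eta\rho_{k+1}h_{k+1}.
\]
Since $1-5\eta+5\eta^2\le(1-\eta)(1-2\eta)$, we get
\begin{equation}\label{star}
U_{k+1}\le v_k+(1-2\eta)\mu_{k+1}h_k-\eta\max\{D_k,\mu_{k+1}h_{k+1}\},
\end{equation}
which implies \eqref{U}.

Put $\Psi_k=U_k/\mu_k=v_k/\mu_k+h_k$. By \eqref{star},
\[
\Psi_{k+1}\le v_k/\mu_{k+1}+(1-2\eta)h_k\le\Psi_k-2\eta h_k,
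\]
and the bound on $\sum_kh_k$ follows. If $J_k>0$, then $1/\mu_{k+1}<(1-\eta)/\mu_k$. If $\mu_kh_k>v_k$, then $2h_k>\Psi_k$. In both cases $\Psi_{k+1}\le(1-\eta)\Psi_k$. As $h_k\le\Psi_k$, this proves \eqref{geo}.

The bound on $J_k$ follows from Lemma \ref{pen}. If $\mu_kh_k\le v_k$, then $V_{k+1}\le U_{k+1}\le V_k+J_k$. Otherwise $k\in\K$ and $V_{k+1}\le2v_{k+1}\le V_k+2d_k^+$. This proves \eqref{V}.
\end{proof}

Under \eqref{bd}, Lemma \ref{pen} shows that $\mu_k$ is bounded. Since $J_k>0$ means $\mu_{k+1}>\mu_k/(1-\eta)$, only finitely many $J_k$ are then positive.

\section{Convergence analysis}

Let $f^*\ge1$ be the optimal value, $X^*$ the solution set and $S_\lambda=\{x:f(x)\le\lambda\}$. For $\lambda\ge4f^*$ and real $\nu\ge1$ put
\[
t(\nu,\lambda)=\sup_{N\ge\nu}\,\max_{x\in S_\lambda}|f_N(x)-f(x)|.
\]
On a cube, $F(\cdot,\xi)$ is bounded by its largest value at a vertex, which is integrable. The Uniform Law of Large Numbers (ULLN) \cite{SDR} therefore gives, a.s., $t(\nu,\lambda)\to0$ as $\nu\to\infty$ for every $\lambda$.

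The exceptional null sets below depend only on the sample, so the results hold for all runs simultaneously. The letter $C$ denotes a finite constant that may change from line to line. In pathwise estimates it may depend on the sample and the run, but not on $k$ or $\varepsilon$. Write $\Log s=\max\{1,\log s\}$ and
\[
\Lambda(s)=s\,(\Log s)(\Log\Log\Log s).
\]

\begin{assumption}\label{A3}
There are $a,c>0$ with $h(N)\ge cN^{-a}$ for all $N$, and $E[\Lambda(F(x,\xi))]<\infty$ for every $x$.
\end{assumption}

\begin{assumption}\label{A4}
There is a function $G$ with $E[\Lambda(G(\xi))]<\infty$ such that $F(\pm2x,\xi)\le G(\xi)f(x)$ for all $x$ and $\xi$.
\end{assumption}

Assumption A\ref{A4} serves only to exclude $\|x_k\|\to\infty$. It holds if, for some $q\ge1$, the ratio $f(x)/(1+\|x\|)^q$ is bounded away from zero and $F(x,\xi)\le H(\xi)(1+\|x\|)^q$ with $E[\Lambda(H)]<\infty$. For Lipschitz losses we take $q=1$, and the lower bound follows from A\ref{A1}. The case $q=2$ includes the $L_2$-regularized hinge loss.

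\begin{lemma}\label{level}
Let A\ref{A1} hold, $x^*\in X^*$, $\lambda\ge4f^*$ and $t(N,\lambda)\le\lambda/4$. Then every $x\notin S_\lambda$ satisfies
\[
f_N(x)\ge\frac{3\lambda}4\qquad\text{and}\qquad f_N(x)\ge\frac{\lambda\|x-x^*\|}{4\operatorname{diam}S_\lambda}.
\]
\end{lemma}

\begin{proof}
The segment from $x^*$ to $x$ contains a point $y$ with $f(y)=\lambda$. We have $f_N(y)\ge3\lambda/4$ and $0\le f_N(x^*)\le\lambda/2$. Both bounds follow from the convexity of $f_N$ on this segment.
\end{proof}

We now sum the errors along geometric sequences. The last step of the proof is the Stein--Weiss method for adding weak type estimates \cite{SW}. The resulting class $L\log L\log\log\log L$ is familiar from Fourier analysis \cite{Antonov}.

\begin{lemma}\label{sample}
Let A\ref{A1} hold. The following statements hold a.s. for all $\kappa>0$.
\begin{itemize}
\item[(i)] Under A\ref{A3}, $\sum_it(2^{\kappa i},\lambda)<\infty$ for all $\lambda\ge4f^*$.
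\item[(ii)] Under A\ref{A4}, $\sum_i\tau_i<\infty$, where $\sup\emptyset=0$ and
\[
\tau_i=\sup\{t(2^{\kappa i},\lambda)/\lambda:\ 4f^*\le\lambda\le\exp\exp(i^2)\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The set $Q_\lambda=\operatorname{conv}(S_\lambda\cup-S_\lambda)$ is the unit ball of a norm. For (i) it suffices to treat a fixed integer $\lambda$. We put $\mathcal L_j=\{\lambda\}$ and let $G(\xi)$ be the largest value of $F(\cdot,\xi)$ at the vertices of a cube containing $2Q_\lambda$. For (ii) we put
\[
\mathcal L_j=\{2^sf^*:\ s\in\mathbb N,\ 2\le s\le2\exp(5^j)\}
\]
and take $G$ from A\ref{A4}. In both cases $E[\Lambda(G)]<\infty$, and convexity gives
\begin{equation}\label{env}
0\le F(x,\xi)\le\lambda G(\xi)\quad\text{for }x\in2Q_\lambda,\ \lambda\in\mathcal L_j .
\end{equation}

Let $\nu_j=2^{2^j}$ and $T_j=\max_{\lambda\in\mathcal L_j}t(\nu_j,\lambda)/\lambda$. At most $1+2^j/\kappa$ indices $i$ satisfy $2^j\le\kappa i<2^{j+1}$, and for large $j$ they satisfy $i^2\le5^j$. The corresponding terms are at most $\lambda T_j$ in (i). In (ii) they are at most $2T_j$, as one sees by rounding $\lambda$ up to a member of $\mathcal L_j$. So it is enough to prove $\sum_j2^jT_j<\infty$ a.s.

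Fix $j$ and put $Z_N=\max_{\lambda\in\mathcal L_j}\lambda^{-1}\max_{S_\lambda}|f_N-f|$. Split $F$ according to whether $G>\nu_j^{1/4}$ or not. The first part contributes at most $2E[G\ind\{G>\nu_j^{1/4}\}]$ to $E[Z_{\nu_j}]$. By \eqref{env}, the second part divided by $\lambda$ is convex with values in $[0,\nu_j^{1/4}]$ on $2Q_\lambda$. It is therefore $\nu_j^{1/4}$-Lipschitz on $Q_\lambda$, in the norm of $Q_\lambda$.

Replace $Q_\lambda$ by a $\nu_j^{-1/2}$-net with at most $(3\sqrt{\nu_j})^n$ points, at the cost $2\nu_j^{-1/4}$. The total number $P_j$ of points, over all $\lambda\in\mathcal L_j$, satisfies $\log(2P_j)\le C5^j$. Hoeffding's maximal inequality bounds the expected largest deviation at these points by $\nu_j^{1/4}\sqrt{\log(2P_j)/(2\nu_j)}$. Thus
\[
b_j:=2^jE[Z_{\nu_j}]\le2^{j+1}E[G\ind\{2^j<4\log_2G\}]+C6^j\nu_j^{-1/4}.
\]
The sum of $2^j\log j$ over all $j$ with $2^j<4\log_2G$ is at most $C(\Log G)(\Log\Log\Log G)$. Hence $\sum_jb_j\log j<\infty$.

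Sample averages form a reverse martingale, so $Z_N$ is a reverse submartingale. Since $T_j=\sup_{N\ge\nu_j}Z_N$, Doob's inequality gives $P(2^jT_j>u)\le b_j/u$. Consequently
\[
E[\min\{1,2^jT_j\}]\le j^{-2}+\int_{j^{-2}}^1\frac{b_j}u\,du=j^{-2}+2b_j\log j .
\]
The right side is summable, and the claim follows.
\end{proof}

\begin{lemma}\label{bounded}
Let A\ref{A1} hold. Almost surely, a run has bounded iterates, a convergent sequence $U_k$ and $\sum_k\Delta_k<\infty$ in each of the following cases:
\begin{itemize}
\item[(i)] the run satisfies \eqref{bd};
\item[(ii)] A\ref{A3} holds and $\{x_k\}$ has a bounded subsequence;
\item[(iii)] A\ref{A3} and A\ref{A4} hold.
\end{itemize}
\end{lemma}

\begin{proof}
If $v_k$ is bounded, then so is $x_k$, by Lemma \ref{level}, the ULLN and $N_k\to\infty$. In view of \eqref{U}, it therefore suffices to prove $\sum_kJ_k<\infty$. In case (i) only finitely many $J_k$ are positive. In the other cases we may assume that $\K$ is infinite. By \eqref{geo} and A\ref{A3}, there is $\kappa>0$ such that
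\begin{equation}\label{Ngeo}
N_k\ge2^{\kappa i(k)}\quad\text{for all large }k.
\end{equation}
Note that the numbers $i(k)$, $k\in\K$, are distinct.

(ii) Choose $\lambda\ge4f^*$ such that $V_k\le\lambda/4$ infinitely often. By \eqref{Ngeo} and Lemma \ref{sample}(i), one such index $k_0$ also satisfies
\[
\sup_{k\ge k_0}t(N_k,\lambda)\le\frac\lambda4,\qquad
\sum_{k\in\K,\,k\ge k_0}c_0\big(h_k+2t(N_k,\lambda)\big)\le\frac\lambda4 .
\]
If $k\ge k_0$ and $V_k\le\lambda/2$, then $x_k\in S_\lambda$ by Lemma \ref{level}, and so $d_k\le2t(N_k,\lambda)$. Induction with \eqref{V} now gives $V_k\le\lambda/2$ for all $k\ge k_0$, and $\sum_{k\ge k_0}J_k\le\lambda/4$.

(iii) We start with a crude bound on $V_k$. Taking expectations in A\ref{A4} gives $f(2x)\le E[G]f(x)$, so $f(x)\le C(1+\|x\|)^q$ for some $q\ge2$. By A\ref{A4} and the law of large numbers for $G$, also $f_N(x)\le C(1+\|x\|)^q$ for all $N$ and $x$. Lemma \ref{level} with $\lambda=4f^*$ gives $1+\|x_k\|\le Cv_k$, and hence $d_k\le CV_k^q$. By \eqref{V}, $V_{k+1}\le CV_k^q$ for $k\in\K$ and $V_{k+1}\le V_k$ otherwise. Therefore $\log V_k\le Cq^{i(k)}$.

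It follows that $\lambda_k:=4f^*V_k\le\exp\exp(i(k)^2)$ for large $k$. By \eqref{Ngeo} and Lemma \ref{sample}(ii), for large $k$,
\[
t(N_k,\lambda_k)\le\tau_{i(k)}\lambda_k\le\lambda_k/4 .
\]
Lemma \ref{level} gives $x_k\in S_{\lambda_k}$, so $d_k\le8f^*\tau_{i(k)}V_k$. For large $k\in\K$ we obtain
\[
V_{k+1}\le\big(1+c_0h_k+8c_0f^*\tau_{i(k)}\big)V_k .
\]
The product of these factors over $\K$ is finite. So $V_k$ and $x_k$ are bounded, and case (ii) applies.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let A\ref{A1} hold. Almost surely, every run of Algorithm 1 that satisfies A\ref{A2} and $\sum_k\alpha_k=\infty$ has the following properties.
\begin{itemize}
\item[(a)] If A\ref{A3} and A\ref{A4} hold, or if the run satisfies \eqref{bd}, then
\[
f(x_k)\to f^*\qquad\text{and}\qquad\dist(x_k,X^*)\to0 .
\]
\item[(b)] If A\ref{A3} holds, or if $\inf_k\alpha_k>0$, then either the conclusion of (a) holds or $\|x_k\|\to\infty$. In particular, every accumulation point is a solution.
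\end{itemize}
\end{theorem}

\begin{proof}
Put $\delta_k=f(x_k)-f^*$ and $R_k=\dist(x_k,X^*)$. The level sets are compact, so $\delta_k\to0$ implies $R_k\to0$. Given $\lambda$, define
\begin{equation}\label{tk}
t_k=\max\big\{|f_N(x)-f(x)|:\ x\in S_\lambda,\ N\in\{N_k,\tilde N_{k+1},N_{k+1}\}\big\}.
\end{equation}
Then $t_k\to0$. If $x_k\in S_\lambda$, Assumption A\ref{A2} applied at the nearest solution gives
\begin{equation}\label{gap}
\delta_k\le R_k\|\bar g_k\|+e_k+2t_k .
\end{equation}

Suppose first that one of the cases of Lemma \ref{bounded} occurs, and choose $S_\lambda$ containing all iterates. Let $z_k=\sqrt{\Delta_k/\alpha_k}$ and $u_k=U_k-f^*$. Since $D_k+h_k\le C\Delta_k$, Assumption A\ref{A2} gives $\|\bar g_k\|^2+e_k\le Cz_k^2$. Hence
\begin{equation}\label{gap2}
\delta_k\le C(R_kz_k+z_k^2)+2t_k,\qquad|u_k-\delta_k|\le t_k+\Delta_k/\eta .
\end{equation}
The second inequality shows that $\delta_k$ converges. From $\sum_k\alpha_kz_k^2<\infty$ and $\sum_k\alpha_k=\infty$ we get $\liminf_kz_k=0$. By the first inequality, the limit of $\delta_k$ is zero.

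It remains to treat a run with $\inf_k\alpha_k>0$ and a bounded subsequence. Choose $\lambda\ge8f^*$ such that $f(x_k)\le\lambda/4$ infinitely often, and fix $0<\varepsilon\le f^*/2$. Let $k$ be large with $f(x_k)\le\lambda/4$. Then $v_{k+1}\le f_{\tilde N_{k+1}}(x_k)\le\lambda/2$. So $x_{k+1}\in S_\lambda$ by Lemma \ref{level}, and
\[
\delta_{k+1}\le\delta_k-D_k+2t_k .
\]
If $\delta_k\le\varepsilon$, this gives $\delta_{k+1}\le2\varepsilon$. If $\delta_k>\varepsilon$, then \eqref{gap} bounds $\|\bar g_k\|^2+e_k$ away from zero. Since $h_k\to0$, Assumption A\ref{A2} then gives $D_k\ge2c_\varepsilon$ for a constant $c_\varepsilon>0$, and so $\delta_{k+1}\le\delta_k-c_\varepsilon$. In both cases $f(x_{k+1})\le\lambda/4$, and the argument can be repeated. Thus $\delta_k\le2\varepsilon$ for all large $k$.
\end{proof}

We turn to complexity and consider
\[
\mathcal A(\varepsilon)=\sum_{k:\ f(x_k)-f^*>\varepsilon}\alpha_k .
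\]
If $\alpha_k\ge\bar\alpha>0$, then at most $\mathcal A(\varepsilon)/\bar\alpha$ iterates in the entire run have a gap larger than $\varepsilon$.

Say that $F$ has \emph{finite variance} if $E[F(x,\xi)^2]<\infty$ for all $x$. By convexity, $F(\cdot,\xi)$ then has a square integrable Lipschitz constant on each bounded set. For such integrands, the law of the iterated logarithm in the space of continuous functions \cite{LT,BFW} states that, a.s.,
\begin{equation}\label{lil}
t(N,\lambda)^2\le C\,\frac{\Log\Log N}N\quad\text{for all }N,
\end{equation}
where $C$ depends on $\lambda$ and on the sample. The next two theorems concern runs with bounded iterates. By Lemma \ref{bounded}, boundedness is automatic under \eqref{bd}, and also under A\ref{A3}--A\ref{A4}.

\begin{theorem}\label{complexity}
Let A\ref{A1} hold. Almost surely, every run that satisfies A\ref{A2} and stays in a level set $S_\lambda$ has the following properties as $\varepsilon\to0$.
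\begin{itemize}
\item[(a)] If \eqref{bd} holds and the errors \eqref{tk} are summable, then $\mathcal A(\varepsilon)=\mathcal O(\varepsilon^{-1})$.
\item[(b)] If $F$ has finite variance and $h(N)\ge c/N$ for some $c>0$, then $\mathcal A(\varepsilon)=\mathcal O(\varepsilon^{-1}\log(1/\varepsilon))$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{bounded} applies in both cases. The sequences $\delta_k$, $R_k$ and $\Delta_k$ are bounded and $\Delta_k\le z_k^2$, so \eqref{gap2} gives
\begin{equation}\label{zt}
\delta_k+|u_k|+\Delta_k\le C(z_k+t_k).
\end{equation}
The function $\varphi(u)=\int_0^u(\varepsilon+|s|)^{-2}ds$ is increasing and $\varepsilon^{-2}$-Lipschitz, and $|\varphi|\le1/\varepsilon$. By \eqref{U},
\[
\varphi(u_{k+1})\le\varphi(u_k)-\frac{\Delta_k}{(\varepsilon+|u_k|+\Delta_k)^2}+\min\Big\{\frac2\varepsilon,\frac{J_k}{\varepsilon^2}\Big\}.
\]
Summing and using \eqref{zt}, we obtain for every $K\le\infty$
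\begin{equation}\label{count}
\sum_{k<K}\frac{\Delta_k}{(\varepsilon+z_k+t_k)^2}\le\frac C\varepsilon\Big(1+\sum_{k<K}\min\{1,J_k/\varepsilon\}\Big).
\end{equation}
By \eqref{zt}, after rescaling $\varepsilon$ it suffices to bound the sum of $\alpha_k$ over
\[
I_1=\{k:z_k\ge\max\{t_k,\varepsilon\}\}\quad\text{and}\quad I_2=\{k:t_k\ge\max\{z_k,\varepsilon\}\}.
\]
The $k$th term on the left of \eqref{count} is at least $\alpha_k/9$ on $I_1$, and at least $\Delta_k/(9t_k^2)$ on $I_2$.

(a) Only finitely many $J_k$ are positive, so $\sum_{I_1}\alpha_k\le C/\varepsilon$. Also $|I_2|\le\varepsilon^{-1}\sum_kt_k$.

(b) By \eqref{lil}, $d_k\le CN_k^{-1/3}\le Ch_k^{1/3}$. So \eqref{geo} and \eqref{V} give
\[
J_k\le C(1-\eta)^{i(k)/3}\,\ind\{k\in\K\}.
\]
The right side of \eqref{count} is therefore at most $C\varepsilon^{-1}\Log(1/\varepsilon)$, which settles $I_1$.

Let $k\in I_2$, $N=\min\{N_k,N_{k+1}\}$ and $L=\Log\Log(1/\varepsilon)$. From $\varepsilon\le t_k\le CN^{-1/3}$ and \eqref{lil} we get $t_k^2\le CL/N$. Since $\Delta_k\ge\eta c\mu_{k+1}/N$, the $k$th term in \eqref{count} is at least $\mu_{k+1}/(CL)$. Let $K$ be the first index with $\mu_{K+1}\ge L$, or $K=\infty$ if there is none. Each $k\in I_2$ with $k\ge K$ contributes at least $1/C$, so there are at most $C\varepsilon^{-1}\Log(1/\varepsilon)$ of them. Among the indices $k<K$, at most $C\Log L$ have $J_k>0$. By \eqref{count}, at most $C\varepsilon^{-1}L\Log L$ of them belong to $I_2$. This is of smaller order.
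\end{proof}

The constant in (a) depends only on the parameters of the algorithm, on $c_1$, $\beta$, $\lambda$ and $\operatorname{diam}S_\lambda$, and on upper bounds for $v_0$ and $\sum_kt_k$. The constant in (b) is random. Part (a), and the parts of Theorem \ref{main} that do not involve A\ref{A3}, use only the locally uniform convergence of the successive SAA functions. They remain valid for redrawn samples whenever that convergence holds, as it is taken to in \cite{KKO}.

The exponent of $\varepsilon$ cannot be lowered. Take the standard example $F(x,\xi)=1+|x|^q/q$ with $q>2$, a small $x_0>0$ and $\gamma\le1/2$. Unit gradient steps $x_{k+1}=x_k-x_k^{q-1}$ are admissible and give $x_k\asymp k^{-1/(q-2)}$. Thus $\mathcal A(\varepsilon)\asymp\varepsilon^{-1+2/q}$, where $q$ is arbitrarily large.

More can be said when $h$ decreases more slowly than $1/N$. We combine the estimates above with two deterministic techniques, the $o(1/k)$ argument for descent methods \cite{LW} and quasi-Fej\'er monotonicity \cite{BGIS}.

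\begin{theorem}\label{last}
Let A\ref{A1} hold, let $F$ have finite variance and let $h(N)\ge cN^{-a}$ with $a,c>0$. Almost surely, every run with bounded iterates that satisfies A\ref{A2} and $\sum_k\alpha_k=\infty$ has the following properties.
\begin{itemize}
\item[(a)] If $a<1/2$, then $f(x_k)-f^*=o\big(1/\sum_{j<k}\alpha_j\big)$.
\item[(b)] If $a<1$ and $p_k=-\zeta_k\bar g_k$ with scalars $\zeta_k\in[0,M]$, then $x_k$ converges to a solution.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{main} and \eqref{gap2}, $R_k\to0$ and $u_k\to0$.

(a) By \eqref{lil}, $t(N,\lambda)\le Ch(N)$. Hence \eqref{bd} holds and $t_k\le C\Delta_k$. For large $k$ we have $J_k=0$, and therefore $0<u_{k+1}\le u_k-\Delta_k$. Now \eqref{gap2} gives $\delta_k\le Cu_k$ and $u_k\le C(R_kz_k+z_k^2)$. The latter inequality forces $z_k/u_k\to\infty$. The claim follows by summing
\[
\frac1{u_{k+1}}-\frac1{u_k}\ge\frac{\Delta_k}{u_k^2}=\alpha_k\Big(\frac{z_k}{u_k}\Big)^2 .
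\]

(b) Choose $1<s<1/a$. By \eqref{lil}, $t(N,\lambda)\le Ch(N)^{s/2}$, so $t_k\le C\Delta_k^{s/2}\le C\min\{1,z_k\}^s$. The proof of Theorem \ref{complexity}(b) shows that $\sum_{z_k>\varepsilon}\alpha_k\le C\varepsilon^{-1}\Log(1/\varepsilon)$. Hence
\[
\sum_k\alpha_kt_k\le C\int_0^1\varepsilon^{s-2}\Log(1/\varepsilon)\,d\varepsilon<\infty .
\]
For each $x^*\in X^*$, Assumption A\ref{A2} gives $\bar g_k^T(x^*-x_k)\le e_k+2t_k$, and so
\[
\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2+2M\alpha_k(e_k+2t_k)+M^2\alpha_k\|\bar g_k\|^2 .
\]
The last two terms are summable, so $\|x_k-x^*\|$ converges. Take for $x^*$ an accumulation point of the iterates.
\end{proof}

Lemmas \ref{bundle} and \ref{bounded} now give a statement with no hypothesis on the run.

\begin{corollary}\label{cor}
Let A\ref{A1}, A\ref{A3} and A\ref{A4} hold, and let Step S3 be carried out as in Lemma \ref{bundle}, with arbitrary matrices $mI\preceq B_k\preceq MI$. Then $f(x_k)\to f^*$ a.s. If $F$ also has finite variance, then a.s. the choice $h(N)=1/N$ gives only $\mathcal O(\varepsilon^{-1}\log(1/\varepsilon))$ iterates with $f(x_k)-f^*>\varepsilon$, and the choice $h(N)=N^{-a}$, $0<a<1/2$, gives $f(x_k)-f^*=o(1/k)$.
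\end{corollary}

\section{Counterexamples}

For unbounded samples, the implementation in \cite{KKO} uses cumulative averages with
\begin{equation}\label{rule}
h(N)=1/N,\qquad\tilde N_{k+1}=\lceil N_k/r\rceil .
\end{equation}
For this rule, a vanishing penalty parameter is the typical case.

\begin{theorem}\label{fails}
Let A\ref{A1} hold, let $F$ have finite variance, and suppose that $X^*=\{x^*\}$ and $\sigma^2=\operatorname{Var}F(x^*,\xi)>0$. Almost surely, every run that satisfies \eqref{rule}, A\ref{A2} and $\sum_k\alpha_k=\infty$ violates \eqref{bd} and has $\theta_k\to0$.
\end{theorem}

\begin{proof}
Let $b=2/r$ and let $W$ be a standard Brownian motion. Consider the event
\[
f_{\lceil N/r\rceil}(x^*)-f_N(x^*)>3\nu^{-1/2}\quad\text{for all integers }N\in[\nu,b\nu].
\]
By Donsker's theorem, the lower limit of its probability as $\nu\to\infty$ is at least
\[
\pi_0=P\Big(\min_{1\le s\le b}\sigma\,\frac{rW(s/r)-W(s)}s>3\Big).
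\]
This set of paths is open and contains large multiples of $s\mapsto s^2$, so $\pi_0>0$.

The maximal inequality for Lipschitz classes \cite[Example 19.7 and Corollary 19.35]{vdV} gives, for $0<\varrho\le1$,
\[
E\Big[\max_{\|x-x^*\|\le\varrho}\big|(f_\nu-f)(x)-(f_\nu-f)(x^*)\big|\Big]\le C\varrho\,\nu^{-1/2}.
\]
By Doob's inequality for reverse submartingales, the probability that the corresponding maximum for some $f_N$, $N\ge\nu$, exceeds $\nu^{-1/2}$ is at most $C\varrho$. Fix $\varrho$ with $C\varrho\le\pi_0/2$. The events
\[
\mathcal E_\nu=\big\{f_{\lceil N/r\rceil}(x)-f_N(x)\ge\nu^{-1/2}\ \text{ for all }N\in[\nu,b\nu],\ \|x-x^*\|\le\varrho\big\}
\]
then satisfy $\liminf_\nu P(\mathcal E_\nu)\ge\pi_0/2$. The event that infinitely many of them occur has positive probability and is invariant under finite permutations of the sample. By the Hewitt--Savage law it has probability one.

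Suppose that a run as in the statement satisfies \eqref{bd}. Then $x_k\to x^*$ by Theorem \ref{main}. Since $N_k\to\infty$ and $N_{k+1}\le bN_k$, the first $k$ with $N_k\ge\nu$ has $N_k\le b\nu$ when $\nu>N_0$. If $\nu$ is large and $\mathcal E_\nu$ occurs, then $d_k/h_k\ge\sqrt\nu$ for this $k$, which contradicts \eqref{bd}. So $d_k/h_k$ is unbounded, and $\theta_k\to0$ by Lemma \ref{pen}.
\end{proof}

Next we show that $\Lambda$ cannot be replaced by any function of smaller order in Theorem \ref{main}, even for the directions \eqref{dir} and additive noise.

\begin{theorem}\label{sharp}
Let $\psi\ge0$ satisfy $\psi(s)/\Lambda(s)\to0$ as $s\to\infty$. Let $h(N)=1/N$, $N_0=1$ and $\gamma\le1$. There is a problem in $\R^2$ that satisfies A\ref{A1}, and also A\ref{A3}--A\ref{A4} with $\psi$ in place of $\Lambda$, with the following property. Almost surely, some run with bounded iterates satisfies \eqref{dir}, $\sum_k\alpha_k=\infty$ and $f(x_k)\ge f^*+1$ for all $k$.
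\end{theorem}

\begin{proof}
We take $F(x,\xi)=\|x\|_1+\xi$ with a scalar $\xi\ge1$, so that $G=2\xi$ serves in A\ref{A4}. Write $\bar\xi_N$ for the sample mean, and fix an integer $q\ge\max\{1/r,1+8c_0\}$.

\emph{The distribution.} Let $\nu_j=q^{2^j}$, $A_j=2^{-j}\nu_j^{3/2}$ and $\omega_j=\sup_{s\ge A_j}\psi(s)/\Lambda(s)$. Choose disjoint finite sets $\mathcal I_1,\mathcal I_2,\ldots$ of integers $j\ge3$ such that
\[
\omega_j+1/\log j\le2^{-i}\ \text{ on }\mathcal I_i,\qquad1\le\sum_{j\in\mathcal I_i}1/j\le2 .
\]
Put $b_j=1/(j\log j)$ on their union and $b_j=0$ elsewhere. Then
\[
\sum_jb_j\log j=\infty,\qquad\sum_jb_j\omega_j\log j<\infty,\qquad\sum_jb_j<\infty .
\]
Let $\xi=A_j$ with probability $b_j\nu_j^{-3/2}$, and let $\xi=1$ otherwise. For fixed $y\ge0$ we have $\Lambda(2A_j+y)\le C\nu_j^{3/2}\log j$. So the second series gives the required $\psi$-moments, and the third gives $E[\xi\log\xi]<\infty$.

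\emph{The fluctuations.} Put
\[
s_k=\sup_{N\ge q^k}(\bar\xi_N-\bar\xi_{q^k})\ge0 .
\]
The law of large numbers gives $s_k\to0$ a.s. We claim that $\sum_ks_k=\infty$ a.s.

The function $\epsilon(N)=E[(\xi-N^{1/8})^+]+N^{-1/4}$ is nonincreasing, and $\sum_k\epsilon(q^k)<\infty$ because $E[\xi\log\xi]<\infty$. Truncate $\xi$ at $N^{1/8}$. A variance bound gives $E|\bar\xi_N-E\xi|\le2\epsilon(N)$. Hoeffding's inequality gives
\[
P\big(\bar\xi_N<E\xi-\epsilon(N)\big)\le\exp(-2N^{1/4}).
\]
Since $\bar\xi_N=\xi_N/N+(1-1/N)\bar\xi_{N-1}$, a.s. for large $k$,
\[
s_k\ge\sup_{N>q^k}\frac{\xi_N}N-\epsilon(q^k)-q^{-k}E\xi-|\bar\xi_{q^k}-E\xi| .
\]
The three subtracted terms are a.s. summable. Grouping the indices $2^{j-1}<k\le2^j$, we see that it suffices to prove $\sum_jY_j=\infty$, where
\[
Y_j=2^j\max\{\xi_N/N:\ \nu_j<N\le\nu_{j+1}\}.
\]
Let $j$ be large and $1/j\le u\le1$. At least $\nu_j^{3/2}/(2u)$ indices of this block satisfy $N\le\nu_j^{3/2}/u$. If $\xi_N=A_j$ for one of them, then $Y_j\ge u$. Hence
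\[
P(Y_j\ge u)\ge1-e^{-b_j/(2u)}\ge\frac{b_j}{4u},\qquad E[\min\{1,Y_j\}]\ge\frac{b_j\log j}4 .
\]
The $Y_j$ are independent and nonnegative, so their sum diverges a.s. This proves the claim.

\emph{The run.} We keep $N_k=q^k$ and $x_k=(y_k,1)$ with $y_0=1$ and $0<|y_k|\le1$. With $\sigma_k=\operatorname{sign}y_k$, take
\[
\bar g_k=\begin{pmatrix}\sigma_k\\1\end{pmatrix},\qquad
B_k=\begin{pmatrix}2&-\sigma_k\\-\sigma_k&1\end{pmatrix},\qquad
p_k=\begin{pmatrix}-\sigma_k\\0\end{pmatrix}.
\]
These satisfy \eqref{dir} with $m=1/3$ and $M=3$, and clearly $f(x_k)\ge f^*+1$. Whatever $\tilde N_{k+1}$ is chosen, $d_k\le s_k$. Lemma \ref{pen} therefore gives
\[
\rho_{k+1}h_{k+1}\le w_{k+1}:=(\rho_0+c_0)q^{-k-1}+c_0\sum_{i\le k}q^{i-k-1}s_i .
\]
Call iteration $k$ \emph{long} if
\[
4w_{k+1}+16(\bar\gamma q^{k+1})^{-1/2}\le s_{k+1}\le1 .
\]

In a long iteration choose $\tilde N_{k+1}\ge q^{k+1}$ with $\bar\xi_{\tilde N_{k+1}}-\bar\xi_{q^{k+1}}\ge s_{k+1}/2$. Choose $\alpha_k\in\{s_{k+1}/8,\,s_{k+1}/16\}$ so that $y_{k+1}\ne0$. Then
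\[
D_k\ge s_{k+1}/4\ge\max\{\gamma\alpha_k,\rho_{k+1}h_{k+1}\},\qquad h_{k+1}\le\bar\gamma\alpha_k^2 .
\]
By Lemma \ref{pen}, Step S3 accepts this choice. In every other iteration take $\tilde N_{k+1}=q^{k+1}$ and $\alpha_k=|y_k|/2$. Then $D_k=\alpha_k$, and Step S3 accepts again.

Finally, $q\ge1+8c_0$ gives $4\sum_{k<K}w_{k+1}\le C+\frac12\sum_{k\le K}s_k$. As $s_k\to0$, the sum of $s_{k+1}$ over the iterations $k<K$ that are not long is at most $C+\frac12\sum_{k\le K}s_k$. The sum over the long iterations therefore diverges, and so does $\sum_k\alpha_k$.
\end{proof}

This run inspects the sample when it selects $\tilde N_{k+1}$, as Step S1 permits. Theorem \ref{sharp} thus establishes sharpness for Algorithm 1 as stated. A particular rule such as \eqref{rule} might tolerate weaker moments.

\section{Conclusions}

The IR merit function controls the sampling error even when its penalty parameter tends to zero. Under conditions on the problem data and a divergent sum of step sizes, the objective values generated by IR-NS converge a.s. to the minimum, with nonmonotone sample sizes and arbitrary uniformly bounded, uniformly positive definite scaling matrices. The moment condition is sharp. The exponent in the iteration complexity drops from two to one, which is the best possible for this method.

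The complexity bounds count IR iterations. They do not bound the number of evaluations of $F$, which also depends on the sample sizes and on the work needed to find a direction. We do not know whether the logarithm in Theorem \ref{complexity}(b) is necessary, or whether A\ref{A4} can be omitted from Theorem \ref{main}(a).

\end{document}
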